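# The Linear Programming Bound on Modularity in Power-law Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to certify that a community structure has nearly maximum modularity is to solve a linear program (LP) over metrics. On small benchmarks its value is often exact. Dinh and Thai gave a sparse formulation of this LP, aimed at large complex networks. We determine what it returns on their model of such networks, the Aiello–Chung–Lu random multigraph with a fixed power-law exponent $\beta>1$. With high probability the bound is exact for $\beta>\beta_0\approx3.4788$. For $2<\beta<\beta_0$ it equals $1-(h(\beta)+o(1))/\ln n$, where $h(\beta)$ is an explicit entropy. It tends to $5/8$ at $\beta=2$, and to an explicit constant below $1/2$ for $1<\beta<2$. In the last three cases it exceeds the maximum modularity by at least a positive constant.

We also prove a dichotomy that needs no randomness. For $\beta>2$, on every network with these degrees, branch-and-cut needs $2^{\Omega(n)}$ subproblems to prove any fixed bound below 1, if each cut and branching involves boundedly many nodes. For $1<\beta<2$, cuts on boundedly many nodes reduce the gap below any fixed $\varepsilon>0$ on every large simple network with these degrees.

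## I. Introduction

Large social, biological and technological networks tend to have heavy-tailed degrees and groups of densely linked nodes. The most common way to look for these groups is to maximize modularity [2]. The problem is NP-hard [3], so partitions are usually found by heuristics, and judging them requires an upper bound on the optimum.

Agarwal and Kempe [4] obtained such a bound by relaxing partitions to metrics. Dinh and Thai [1] showed that $O(mn)$ of the triangle inequalities, which they call the *sparse metric*, give the same value. They found the bound essentially exact on benchmarks with up to 1589 nodes. Exact solvers [6], [7] and large-scale numerical methods [8] use the same relaxation. In a separate part of [1], Dinh and Thai model complex networks by the power-law graphs $P(\alpha,\beta)$ of Aiello, Chung and Lu [5]. Together, the two parts raise a question that does not depend on the speed of the solver: does the LP still certify anything when a power-law network is large?

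Our first contribution answers this for random networks, for every fixed $\beta>1$ other than one critical value $\beta_0$ (Theorem 3). The following holds with high probability.

| Exponent | LP bound | Maximum modularity |
|---|---|---|
| $\beta>\beta_0$ | exact | attained by the connected components |
| $2<\beta<\beta_0$ | $1-(h(\beta)+o(1))/\ln n$ | $1-\Omega(1)$ |
| $\beta=2$ | $5/8+o(1)$ | $o(1)$ |
| $1<\beta<2$ | explicit limit between $3/8$ and $1/2$ | $o(1)$ |

As $\beta$ crosses 2, the limit of the bound jumps twice, from $1/2$ to $5/8$ to $1$. The formula does not change at $\beta=3$, although typical distances drop to order $\ln\ln n$ below that exponent [9]. In each range we give an asymptotically optimal LP solution explicitly.

Our second contribution concerns every network with power-law degrees, including those with pronounced communities. For $\beta>2$, the LP bound is at least $1-(h(G)+o(1))/\ln n$, where $h(G)$ is an entropy computed from the degrees in the 2-core (Theorem 1). Random networks attain this. Cuts and branchings on boundedly many nodes cannot lower the bound to a constant below 1 without exponential work. For simple networks with $1<\beta<2$, such cuts alone close the gap up to any fixed error (Theorem 2).

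The closest earlier result is that of DasGupta and Desai [10]. They proved an $\Omega(\sqrt d)$ integrality ratio on certain $d$-regular graphs, using a half-integral solution that we reuse for $\beta<2$. Weakness of metric relaxations on sparse graphs goes back to the ball counting of Leighton and Rao [11]. Such relaxations have also been studied for maximum cut in random graphs [12] and for planted bisections [13]. For maximum cut, local constraints are known to succeed on dense graphs and to fail on suitable sparse ones [14], [15], and approximability on power-law graphs changes at $\beta=2$ [16]. To our knowledge, the value of the modularity LP on power-law networks was not known.

We borrow several ideas. The entropy $h(G)$ is the quantity in the irregular Moore bound of Alon, Hoory and Linial [17]. It also governs the mixing of non-backtracking walks on random graphs with subpolynomial degrees [18]. Routing over one and two edges appears in [19]. Transforming a metric so that its small subsets become embeddable is a method of [15].

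**Organization.** Section II fixes the notation and the model. Section III proves the results that hold for every network. Section IV determines the LP bound on random networks. Section V discusses limitations and the resolution parameter.

## II. Preliminaries

A network is an undirected multigraph $G=(V,E)$ with $n$ nodes, $m$ edges and no isolated node. Let $A_{uv}$ count the edges between $u$ and $v$. A loop adds 2 to $A_{uu}$ and to the degree $d_u$. Put
$$\pi_u=\frac{d_u}{2m},\qquad p_{uv}=\frac{d_ud_v}{2m},\qquad \tau(D)=\pi\{v:d_v>D\}.$$
For a symmetric array $x$ with entries in $[0,1]$ and zero diagonal, let $Q(x)=\frac1{2m}\sum_{u,v}(A_{uv}-p_{uv})(1-x_{uv})$. Equivalently,
$$1-Q(x)=\frac1m\sum_{u<v}A_{uv}x_{uv}+\sum_{u,v}\pi_u\pi_v(1-x_{uv}).\tag{1}$$

We identify a partition with the array that is 0 inside communities and 1 between them. Then $Q$ is its modularity. Let $Q_{\rm opt}$ be the maximum of $Q$ over partitions, and let $Q_{\rm LP}$ be its maximum over pseudometrics with values in $[0,1]$. The latter is the common value of the complete and sparse LPs of [1]. We call $\delta=1-Q_{\rm LP}$ the *deficit*.

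Fix $\beta>1$, let $\alpha\to\infty$, and put $\Delta=\lfloor e^{\alpha/\beta}\rfloor$. The model prescribes $e^\alpha j^{-\beta}$ nodes of degree $j$ for $1\le j\le\Delta$. We round cumulatively, so that $\lfloor\sum_{i=j}^{\Delta}e^\alpha i^{-\beta}\rfloor$ nodes have degree at least $j$, and add one leaf if the degree sum is odd.

A *$\beta$-network* is any network with these degrees. The random $\beta$-network $P(\alpha,\beta)$ is obtained by matching the $2m$ half-edges uniformly at random. Summation by parts gives the following facts.

* If $\beta>2$, then $n\sim\zeta(\beta)e^\alpha$, $2m\sim\zeta(\beta-1)e^\alpha$, $\Delta=O(m^{1/\beta})$ and $\tau(D)=O(D^{2-\beta})$.
* If $\beta=2$, then $2m\sim\Delta^2\ln\Delta$ and $n=o(m)$. For $v\sim\pi$, the law of $\ln d_v/\ln\Delta$ tends to the uniform law on $[0,1]$.
* If $1<\beta<2$, put $\gamma=2-\beta$. Then $2m\sim\Delta^2/\gamma$ and $n=o(m)$. For $v\sim\pi$, the law of $d_v/\Delta$ tends to the density $\gamma t^{\gamma-1}$ on $[0,1]$. For fixed $\eta\in(0,1)$, the set $V_\eta=\{v:d_v\ge\eta\Delta\}$ has $\Theta(\Delta)$ nodes, and $\pi(V\setminus V_\eta)\to\eta^\gamma$.

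In all cases $\max_v\pi_v\to0$. Implicit constants may depend on $\beta$ and on other fixed parameters. "Whp" means with probability tending to 1, and $t_+=\max\{t,0\}$.

**Lemma 1** ([20, Theorem 2.19]). *Let $Z$ be a function of a uniform perfect matching on $2m$ points that changes by at most 2 when two pairs exchange partners. Then $\Pr[|Z-\mathbb EZ|\ge s]\le2e^{-s^2/8m}$.*

By (1), the lemma applies to $mQ(x)$ for fixed $x$, and hence to $mQ_{\rm opt}$ and $m\delta$. In particular, whp $\delta$ is within $m^{-1/3}$ of its mean.

## III. Linear Programming Based Bounds

### A. The Linear Program, Lengths and Flows

We bound the deficit from above with edge lengths and from below with flows. A *flow* is a family of paths, each with at least one edge and no repeated node, carrying nonnegative weights. Let $F$ be its total weight. Let $g_{uv}$ be the weight of the paths that use an edge between $u$ and $v$, and let $f_{uv}$ be the weight of the paths with ends $\{u,v\}$.

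**Lemma 2.** *(a) For any edge lengths $\ell\ge0$,*
$$\delta\le\frac1m\sum_e\ell_e+\Pr_{u,v\sim\pi}[\operatorname{dist}_\ell(u,v)<1].$$
*(b) For any flow,*
$$m\delta\ge m\sum_u\pi_u^2+F-\sum_{u<v}(g_{uv}-A_{uv})_+-\sum_{u<v}(f_{uv}-p_{uv})_+ .$$

*Proof.* For (a), put $x=\min\{1,\operatorname{dist}_\ell\}$ in (1).

For (b), let $x$ be an optimal pseudometric. The $x$-length of a path from $u$ to $v$, plus $1-x_{uv}$, is at least 1. Summing over paths gives
$$F\le\sum_{u<v}\big[g_{uv}x_{uv}+f_{uv}(1-x_{uv})\big].$$
Replacing $g$ by $A$ and $f$ by $p$ lowers the right side by at most the two sums of positive parts. By (1), the result is $m\delta-m\sum_u\pi_u^2$. ∎

We call the two subtracted sums the *capacity excess* and the *demand excess*.

### B. The Entropy Metric

The *core* of $G$ is its largest subgraph of minimum degree at least 2. Let $c_v$ be the degree of $v$ in the core, with $c_v=0$ outside it. Define
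$$h(G)=\frac1{2m}\sum_{v:\,c_v\ge2}c_v\ln(c_v-1).$$

**Theorem 1.** *Let $G$ be any network. Let $D\ge\max\{2,\ln m\}$ be an integer with $R:=\ln m-7\ln D\ge1$. Then*
$$\delta\le\frac{h(G)}R+3\tau(D)+\frac3D.$$
*Consequently, for fixed $\beta>2$, every $\beta$-network has $h(G)=O(1)$ and*
$$Q_{\rm LP}\ge1-\frac{h(G)}{\ln n}-O\Big(\frac{\ln\ln n}{\ln^2n}\Big).$$

*Proof.* Call a node a *hub* if its degree exceeds $D$. Give length 1 to all edges at hubs. There are at most $2m\tau(D)$ of them.

The remaining non-core edges form a forest with at most one core node in each tree. Root each tree. Repeatedly choose a lowest non-root node whose subtree has at least $D$ nodes, and detach that subtree by giving length 1 to the edge above it. This is done at most $m/D$ times. Every resulting piece has at most $1+D(D-1)\le D^2$ nodes. Each piece other than a hub therefore has degree sum at most $D^3$.

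Give length 0 to the edges inside pieces. Give each remaining core edge $uv$ the length
$$\ell_{uv}=\frac1R\Big(\frac{\ln(c_u-1)+\ln(c_v-1)}2+\frac1D\Big).$$
The average edge length is at most $h(G)/R+2\tau(D)+2/D$.

Fix a core node $z$ that is not a hub. A core path from $z$ of length below 1 has fewer than $RD$ edges, and the product of $c_v-1$ over its interior nodes is below $e^R$. The non-backtracking random walk on the core, started at $z$, therefore follows this path with probability at least $e^{-R}/D$. These probabilities sum to at most 1 for each number of steps, so there are at most $RD^2e^R$ such paths.

A path between core nodes stays in the core. Hence the nodes at distance below 1 from any non-hub have degree sum at most
$$D^3(1+RD^2e^R)\le2RD^5e^R=2Rm/D^2\le2m/D.$$
The probability in Lemma 2(a) is thus at most $\tau(D)+1/D$, which proves the first claim.

For a $\beta$-network with $\beta>2$ we have $h(G)\le\sum_v\pi_v\ln d_v=O(1)$. Take $D=\lceil(\ln m)^C\rceil$ with $C=\max\{2,2/(\beta-2)\}$. ∎

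### C. Cutting Planes and Performance Guarantees

For $k\ge3$, let $Q^{(k)}_{\rm LP}$ be the maximum of $Q(x)$ over the arrays whose restriction to every set of at most $k$ nodes is a convex combination of partitions. This is the LP strengthened by all valid inequalities on at most $k$ nodes.

A *$k$-local branch-and-cut tree* is defined as follows.

* Each subproblem is a family of partitions. The root contains all of them.
* A branching splits a family into two or more nonempty families, according to the restriction of each partition to some set of at most $k$ nodes.
* The bound of a subproblem is the maximum of $Q(x)$ over the arrays whose restriction to every set of at most $k$ nodes is a convex combination of restrictions of its members.

The tree *proves* $Q_{\rm opt}\le U$ if every leaf has bound at most $U$. This covers branching on pairs or triples, together with all globally or locally valid cuts on at most $k$ nodes.

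**Theorem 2.** *Fix $\varepsilon>0$.*

*(a) Fix $\beta>2$ and $k\ge3$. Uniformly over all $\beta$-networks, $Q^{(k)}_{\rm LP}=1-o(1)$, and every $k$-local tree that proves $Q_{\rm opt}\le1-\varepsilon$ has $2^{\Omega(n)}$ leaves.*

*(b) Fix $1<\beta<2$. There is $k=k(\beta,\varepsilon)$ such that every sufficiently large simple $\beta$-network satisfies $Q^{(k)}_{\rm LP}\le Q_{\rm opt}+\varepsilon$.*

*Proof.* (a) Let $x$ be an optimal pseudometric. By (1) and Theorem 1, $0<\delta=o(1)$. Put
$$L=\tfrac12\ln(1/\delta),\qquad \phi(t)=\big(1+(\ln t)/L\big)_+,\qquad\phi(0)=0.$$
By (1), at most $\sqrt\delta\,m$ edges have $x_{uv}>\sqrt\delta$, and $\phi$ vanishes on all other edges. Also, the pairs with $x_{uv}<1/2$ have $\pi\times\pi$ measure at most $2\delta$. Applying $\phi$ entrywise therefore gives
$$Q(\phi(x))\ge1-\sqrt\delta-2\delta-(\ln2)/L=1-o(1).$$

Fix a set $T$ of $k$ nodes. Let $y_{uv}$ be the least possible largest $x$-step in a sequence from $u$ to $v$ inside $T$. Then $y$ is an ultrametric, possibly with zeros, and $x/k\le y\le x$ on $T$. Hence $\phi(y)$ is an ultrametric within $(\ln k)/L$ of $\phi(x)$ in each coordinate. It is a convex combination of partitions, because for uniform $s\in(0,1)$ the equivalence relation $\phi(y_{uv})\le s$ separates $u$ and $v$ with probability $\phi(y_{uv})$.

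The convex hull of the partitions of $T$ has full dimension, as is seen from the partitions that join at most one pair. The average of all partitions is therefore an interior point. By symmetry, its off-diagonal coordinates equal one number $b_k$. Let the hull contain the $\ell_\infty$-ball of radius $r_k>0$ about this point. Set
$$\theta=\frac{\ln k}{r_kL}=o(1),\qquad x^*_{uv}=(1-\theta)\phi(x_{uv})+\theta b_k\quad(u\ne v).$$
On $T$, the array $x^*$ is a convex combination of $\phi(y)$ and a point of that ball. Thus $x^*$ is feasible for $Q_{\rm LP}^{(k)}$, and $Q(x^*)=1-o(1)$.

Now take a leaf at depth $j$. Membership in its family depends only on the restriction to a set $S$ of at most $kj$ nodes. Let $x'$ agree with some member of the family on $S$, agree with $x^*$ on $V\setminus S$, and equal 1 between these two sets. Then $x'$ is feasible for the leaf, and (1) gives $Q(x')\ge Q(x^*)-3\pi(S)$.

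A bound of at most $1-\varepsilon$ therefore forces $\pi(S)\ge\varepsilon/4$ for large $n$. Since $\pi(S)\le D|S|/2m+\tau(D)$ for every $D$, we get $|S|=\Omega(n)$. All leaves thus have depth $\Omega(n)$. Every internal subproblem has at least two children, so there are $2^{\Omega(n)}$ leaves.

(b) We use the standard sampling argument for dense problems. For a symmetric function $w$ on $V\times V$, let
$$\|w\|_\square=\max_{S,T}\Big|\sum_{u\in S,\,v\in T}\pi_u\pi_vw(u,v)\Big|.$$
We need two results for $|w|\le C$ [21, Chapters 9 and 10].

* *Weak regularity.* For $\sigma>0$, there is a partition of $V$ into at most $s(\sigma)$ classes such that the average $w_0$ of $w$ over pairs of classes satisfies $\|w-w_0\|_\square\le\sigma C$.
* *Sampling.* For independent $u_1,\dots,u_k\sim\pi$, the matrix $(w(u_i,u_j))_{i\ne j}$, with uniform weights on its indices, has expected cut norm at most $\|w\|_\square+O(Ck^{-1/4})$.

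Put $w(u,v)=A_{uv}/p_{uv}-1$ on $V_\eta\times V_\eta$, and $w=0$ elsewhere. Since $G$ is simple, $|w|\le C=O(\eta^{-2})$. For every array $x$, the value $Q(x)$ is within $4\eta^\gamma+o(1)$ of
$$W(x)=\mathbb E_{u,v\sim\pi}[w(u,v)(1-x_{uv})].$$

Let $x$ be feasible for $Q^{(k)}_{\rm LP}$. Then $W(x)$ is the expected average of $w(u_i,u_j)(1-x_{u_iu_j})$ over $i\ne j$. On each sample, some partition makes this average at least as large as $x$ does. Merging its parts at random into $q$ colors, as in [1, Lemma 1], loses at most $C/q$ in expectation.

Extend this coloring to $V$ as follows. Independently, each node takes the color of a uniformly chosen sampled index in its regularity class, or an arbitrary color if there is none. The empirical class frequencies have expected $\ell_1$-error at most $\sqrt{s/k}$. So the expected contribution of $w_0$ changes by $O(C\sqrt{s/k})+o(1)$, where the $o(1)$ accounts for the diagonal.

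On both the sample and $V$, the contribution of $w-w_0$ to a $q$-coloring is at most $q$ times its cut norm in absolute value. Consequently
$$Q(x)\le Q_{\rm opt}+8\eta^\gamma+C\cdot O\Big(\frac1q+q\sigma+qk^{-1/4}+\sqrt{s(\sigma)/k}\Big)+o(1),$$
with an absolute implicit constant. Choose $\eta$, $q$, $\sigma$ and $k$ in this order. ∎

## IV. The LP Bound in Random Power-law Networks

Let $\beta_0\approx3.4788$ be the root in $(3,\infty)$ of $\zeta(\beta-2)=2\zeta(\beta-1)$. This is the threshold for a giant component [5].

For $2<\beta<\beta_0$, let $\xi$ have the law $\Pr[\xi=j]=j^{-\beta}/\zeta(\beta)$, and let $\rho$ be the positive solution of
$$\rho=1-\frac{\mathbb E[\xi(1-\rho)^{\xi-1}]}{\mathbb E\xi}.\tag{2}$$
It exists and is unique, since the right side is strictly concave, vanishes at 0 with slope above 1, and is below 1 at $\rho=1$. With $K\sim\operatorname{Bin}(\xi,\rho)$, define
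$$h(\beta)=\frac{\mathbb E[K\ln(K-1);\,K\ge2]}{\mathbb E\xi}>0.$$

**Theorem 3.** *Fix $\beta$ and let $G$ be the random multigraph $P(\alpha,\beta)$. The following hold whp.*

1. *If $\beta>\beta_0$, then $Q_{\rm LP}=Q_{\rm opt}$, and the connected components form an optimal partition.*
2. *If $2<\beta<\beta_0$, then $Q_{\rm LP}=1-\dfrac{h(\beta)+o(1)}{\ln n}$ and $Q_{\rm opt}=1-\Omega(1)$.*
3. *If $\beta=2$, then $Q_{\rm LP}=5/8+o(1)$ and $Q_{\rm opt}=o(1)$.*
4. *If $1<\beta<2$ and $\gamma=2-\beta$, then $Q_{\rm opt}=o(1)$ and*
$$Q_{\rm LP}=\frac12\sum_{j\ge0}\frac{(-\gamma)^j}{j!}\Big(\frac{\gamma}{\gamma+j}\Big)^2+o(1).$$

We first describe the core and bound $Q_{\rm opt}$. These steps use standard arguments.

### A. The Core and the Maximum Modularity

The *kernel* is obtained from the core by discarding the components that are cycles and suppressing the nodes of degree 2. Its edges represent edge-disjoint paths or cycles of $G$. Let $N$ be its number of half-edges.

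**Lemma 3.** *Let $2<\beta<\beta_0$. Whp $h(G)=h(\beta)+o(1)$ and $N=\Theta(m)$. Given the set of kernel half-edges, the kernel is a uniform perfect matching on that set.*

*Proof.* We use two results that hold for random pairings whenever the degree distribution and its mean converge, as they do here. First, neighborhoods converge in probability to the branching tree with root degree $\xi$ and size-biased degrees elsewhere [22, Chapter 4]. Second, whp the core has $(\rho^2+o(1))m$ edges [23, Theorem 2.3]. The latter requires the right side of (2) to exceed the left side just below $\rho$, which follows from strict concavity.

Let $c_v^{(t)}$ count the half-edges at $v$ that start a non-backtracking walk of $t$ steps, with a count of 1 replaced by 0. Then $c_v^{(t)}\ge c_v$. By local convergence, as $\alpha\to\infty$ and then $t\to\infty$, the empirical law of $c_v^{(t)}$ tends to that of $K\mathbf 1[K\ge2]$.

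By (2), this law has mean $\rho^2\,\mathbb E\xi$, which is also the limiting average of $c_v$. Hence the fraction of nodes with $c_v^{(t)}\ne c_v$ tends to 0, and $c_v$ has the same limiting law. The values $d_v\ln d_v$ are uniformly integrable, so the first two claims follow.

For the last claim, apply any permutation of the kernel half-edges to the pairing. The core half-edges still pair among themselves and the non-core forest is unchanged. So the set of kernel half-edges is preserved, while the kernel matching is relabeled by the permutation. The conditional law of that matching is thus invariant under all permutations, and hence uniform. ∎

**Lemma 4.** *For every fixed $\beta>1$, whp $Q_{\rm opt}\le6\sqrt{n/m}$. For $2<\beta<\beta_0$, whp $Q_{\rm opt}=1-\Omega(1)$.*

*Proof.* A fixed bipartition with degree sums $a$ and $b$ has $ab/(2m-1)$ crossing edges in expectation, so its expected modularity is at most 0. By Lemma 1 and a union bound, whp no bipartition has modularity above $3\sqrt{n/m}$. Randomly merging the communities of an optimal partition into two retains half of its modularity in expectation [1, Lemma 1]. This proves the first claim.

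For the second, condition on the kernel half-edges, with $N=\Theta(m)$. Suppose a partition has modularity at least $1-\varepsilon$. By (1), it cuts at most $\varepsilon m$ edges, and each community has degree sum at most $2m\sqrt\varepsilon$. For small $\varepsilon$, some union of communities then contains $\sigma N$ kernel half-edges, with $1/3\le\sigma\le1/2$. At most $\varepsilon m$ kernel edges leave it.

Write $I=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)$, and choose $z\le1$ with $z^3=\sigma/(1-\sigma)$. Kernel degrees are at least 3, so the number of sets of kernel nodes with $\sigma N$ half-edges is at most
$$z^{-\sigma N}(1+z^3)^{N/3}=e^{NI/3}.$$
For a given set, symmetry lets us fix the matching and choose the $\sigma N$ half-edges at random. The probability that at most $\varepsilon m$ edges leave the set is at most
$$\binom N{\sigma N}^{-1}\sum_{j\le\varepsilon m}2^j\binom{N/2}{j}\binom{N/2}{(\sigma N-j)/2}\le e^{-NI/2+O(N\varepsilon\ln(1/\varepsilon))},$$
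where $j$ has the parity of $\sigma N$. For a small fixed $\varepsilon$, a union bound excludes all these sets whp. ∎

### B. The Value of the Linear Program

*Proof of Theorem 3.* Lemma 4 gives the bounds on $Q_{\rm opt}$. It remains to evaluate the LP in the four cases.

**Case $\beta>\beta_0$.** Explore the component of a node $v\sim\pi$, one edge at a time. During the first $\lceil\sqrt m\rceil$ steps, a step exposes $j\ge1$ new half-edges with probability at most $(1+o(1))\,\pi\{u:d_u=j+1\}$. The exploration is thus dominated by a branching process with $d_v$ roots. Its offspring mean tends to $\zeta(\beta-2)/\zeta(\beta-1)-1<1$.

The number of roots and the offspring both have second moment $O(\sum_u\pi_ud_u^2)=O(\Delta)$. Since the process is subcritical, so does its total size. If $e(v)$ counts the edges in the component of $v$, then
$$\mathbb E\sum_v\pi_v\min\{e(v),\sqrt m\}^2=O(\Delta)=o(\sqrt m).$$
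A component with more than $\sqrt m$ edges would contribute at least $\sqrt m$ to this sum. So whp there is none.

For each pair $u<v$ in a common component, send $p_{uv}$ along any path between them. A component with $e$ edges carries total weight at most $e^2/m\le1$, so both excesses vanish. Lemma 2(b) gives $\delta\ge\sum_C\pi(C)^2$, where $C$ runs over the components. By (1), the partition into components attains this value.

**Case $2<\beta<\beta_0$.** Theorem 1 and Lemma 3 give the upper bound on $\delta$. For the lower bound, condition on a set of kernel half-edges that satisfies Lemma 3. Put
$$\bar h=\frac{2m\,h(G)}N=\Theta(1),\qquad t=\Big\lceil\frac{\ln N+(\ln N)^{2/3}}{\bar h}\Big\rceil .$$

Consider the following walk on the kernel. It starts with a half-edge $y_0$ at a node $v_0$. At step $i$ it crosses the edge of $y_{i-1}$ and arrives at $v_i$. It then chooses $y_i$ uniformly among the other $c_{v_i}-1$ half-edges there. Call a $t$-step trajectory *good* if $v_0,\dots,v_t$ are distinct and its probability $\prod_{i=1}^t(c_{v_i}-1)^{-1}$ is at most $1/N$.

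For every $y_0$, give each good trajectory a weight equal to its probability divided by $2t$, and lift it to a path of $G$. The transition matrix on half-edges is doubly stochastic. At each of the $t$ steps, a kernel edge therefore receives weight at most $2/(2t)$. So there is no capacity excess.

*Total weight.* Choose $y_0$ uniformly and reveal the matching as the walk proceeds. Except with probability $O(t^2\Delta/N)=o(1)$, the nodes are distinct and $v_1,\dots,v_t$ agree with independent samples from the distribution $c_v/N$. For such a sample, $\ln(c_v-1)$ has mean $\bar h$ and bounded variance. By Chebyshev's inequality, the walk is good with probability $1-o(1)$. Hence
$$\mathbb EF=(1-o(1))\frac N{2t}=(1-o(1))\frac{m\,h(G)}{\ln n}.$$

*Demand excess.* Let $\mu(y,z)$ be the probability, given the kernel, that the walk from $y$ is good and has $y_t=z$. We claim that
$$\mathbb E\sum_z\mu(y,z)^2=O(1/N)\quad\text{for every }y.\tag{3}$$
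Run two walks from $y$, one after the other, revealing pairs only when needed. Condition on the first being good, with nodes $v_0,\dots,v_t$. We bound the probability that the second is good and ends with the same half-edge. A *hit* is a step of the second walk that reveals a new pair leading to a node already visited by either walk.

* With no hit, the second walk cannot return after leaving the first. It must copy the first walk, which has probability at most $1/N$.
* With exactly one hit, it must rejoin the first walk at some $v_j$ and then follow it forward to the end. Both walks have $t$ steps, so the hit occurs at step $j$. The total probability is at most
$$\sum_{j=1}^t\frac{c_{v_j}}{N-4t}\prod_{i=j}^t\frac1{c_{v_i}-1}\le\frac{3/2}{N-4t}\sum_{j=1}^t2^{j-t}=O(1/N).$$
* Two or more hits have probability $O(t^4\Delta^2/N^2)$. This is $o(1/N)$ because $\beta>2$.

This proves (3). Now allow weight $1/4m$ to each ordered pair $(y,z)$ of kernel half-edges. The allowances for a pair of nodes total at most $p_{uv}$. Since $(a-1/4m)_+\le ma^2$, the expected demand excess is at most
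$$\frac m{4t^2}\,\mathbb E\sum_{y,z}\mu(y,z)^2=O\Big(\frac m{\ln^2n}\Big).$$
Lemma 2(b) gives $\mathbb E\delta\ge(h(\beta)-o(1))/\ln n$, and Lemma 1 completes this case.

**Case $\beta=2$.** We show that $\delta\to3/8$.

*Lengths.* Fix $\eta>0$. Give an edge $uv$ length 1 if one of its ends has degree above $\Delta^{1-\eta}$. Otherwise give it length $1/2$ if $d_ud_v>\Delta^{1-\eta}$, and length $1/4$ if not. The two ends of a random edge have asymptotically independent uniform values of $\ln d/\ln\Delta$. So the expected average length is $3/8+O(\eta)+o(1)$.

A path of length below 1 is a single edge, or two edges of which at least one has length $1/4$, or three edges of length $1/4$. In each case the product of all its degrees is at most $\Delta^{2-2\eta}$.

For each $j\ge1$, the sum of $\prod_{v\text{ interior}}d_v^{-1}$ over the walks with $j$ edges equals $2m$. Therefore the ordered pairs $u\neq v$ at distance below 1 satisfy $\sum d_ud_v\le6m\Delta^{2-2\eta}=o(m^2)$. Lemma 2(a), with $\eta\to0$, gives $\mathbb E\delta\le3/8+o(1)$. By Lemma 1, the same bound holds for $\delta$ whp.

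*Flow.* Fix an integer $r\ge2$ and put $q=r+2$. Define the classes
$$W_i=\{v:\Delta^{(i+1)/q}<d_v\le\Delta^{(i+2)/q}\},\qquad1\le i\le r.$$
Each has $\pi(W_i)\to1/q$. For every ordered pair $(a,b)$ of classes with $a+b\ge r+2$, use the two class sequences
$$(a,\ r+1-b,\ r+1-a,\ b)\ \text{ at rate }\tfrac12,\qquad(a,\ 2r+2-a-b,\ b)\ \text{ at rate }\tfrac14.$$
An oriented path that follows a sequence of rate $\theta$ receives weight $\frac\theta2\prod_{v\text{ interior}}(q/d_v)$. In both sequences the indices sum to $2r+2$. Hence on every such path
$$\prod_v d_v\ge\Delta^{2+1/q},\quad\text{so that}\quad m=o\Big(\prod_vd_v\Big).\tag{4}$$

*Capacity excess.* We count the occurrences of a step $(i,j)$ in the sequences. In those with three steps, it occurs once as a first step if $i>j$, once as a last step if $i<j$, and once as a middle step if $i+j\le r$. In those with two steps, it occurs once in each position if $i+j\ge r+2$. There are no other occurrences, so its total rate is
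$$\tfrac12\mathbf 1[i\ne j]+\tfrac12\mathbf 1[i+j\le r]+\tfrac12\mathbf 1[i+j\ge r+2]\le1.$$

Reveal the partners of the half-edges at a node one by one. A Chernoff bound and a union bound show that whp every node $v$ in these classes has at most $(1+o(1))d_v/q$ non-loop edges into each class. Now extend a path outward from an oriented edge. Each occurrence of its step at rate $\theta$ puts weight at most $(1+o(1))\theta/2$ on that edge. The two orientations together carry at most $1+o(1)$, so the capacity excess is $o(m)$ whp.

*Demand excess.* Fix a sequence of rate $\theta$ and distinct ends $u\in W_a$, $v\in W_b$. Let $Z$ be the total weight of its paths from $u$ to $v$. Counting choices of half-edges gives
$$\mathbb EZ=(1+o(1))\frac\theta2\,p_{uv}\prod_{i\text{ interior}}\ \sum_{w\in W_i}\frac{q(d_w-1)}{2m}=(1+o(1))\frac\theta2\,p_{uv}.$$

We claim that $\operatorname{Var}Z=o(p_{uv}^2)$, uniformly in $u$ and $v$. Regard a potential path as a list of pairs of half-edges. Two paths with no common edge are both present with probability at most $1+O(1/m)$ times the product of their probabilities. It remains to show that, given a path $P$, the paths $P'$ sharing an edge with it have expected total weight $o(p_{uv})$.

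For $P'=P$ this follows from (4). Otherwise fix the shared edges and their positions in $P'$, for which there are $O(1)$ choices. The other edges of $P'$ form one or two runs. Summing over the free interior nodes, a run from $y$ to $z$ contributes a factor $O(d_yd_z/m)$. An interior node $y$ on a shared edge ends at most one run, and its factor $q/d_y$ cancels that degree. A single run cannot reach both $u$ and $v$, so it gives $O(\max\{d_u,d_v\}/m)$ in total. Two runs give $O(d_ud_v/m^2)$. Both are $o(p_{uv})$, which proves the claim.

Adding both sequences and both orientations, we get $\mathbb E|f_{uv}-\frac34p_{uv}|=o(p_{uv})$ for every pair whose classes satisfy $a+b\ge r+2$. There are $r(r-1)/2$ such ordered pairs of classes. So whp the demand excess is $o(m)$ and
$$F=\Big(\frac34\cdot\frac{r(r-1)}{2q^2}+o(1)\Big)m .$$
Lemma 2(b), with $r\to\infty$, gives $\delta\ge3/8-o(1)$ whp.

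**Case $1<\beta<2$.** Let $X$ and $Y$ be independent with density $\gamma t^{\gamma-1}$ on $[0,1]$, and put $\psi=\mathbb Ee^{-\gamma XY}$. Since $\mathbb EX^j=\gamma/(\gamma+j)$, the claimed limit is $\psi/2$. By Lemma 1, it suffices to show that $\mathbb EQ_{\rm LP}\to\psi/2$. Define
$$b_{uv}=(A_{uv}-p_{uv})_+,\qquad r_{uv}=(p_{uv}-A_{uv})_+,\qquad \varphi_{uv}=p_{uv}e^{-p_{uv}},\qquad s_u=\sum_{v\in V}\varphi_{uv}.$$
Then $\sum_us_u\sim2m\psi$.

Fix $\eta>0$. For boundedly many distinct pairs of distinct nodes in $V_\eta$, counting half-edges shows that each joint factorial moment of the $A_{uv}$ is $1+O(1/\Delta)$ times that of independent Poisson variables with means $p_{uv}$. The multiplicities therefore converge to such variables with all moments, uniformly over the pairs. Since $p_{uv}\le\gamma+o(1)<1$, both $b_{uv}$ and $r_{uv}$ have mean $\varphi_{uv}+o(1)$.

*Metric.* For $u\ne v$, put $x_{uv}=1/2$ if $b_{uv}>0$, and $x_{uv}=1$ otherwise. This is a metric, and
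$$Q(x)\ge\frac1{2m}\sum_{u<v}b_{uv}-\sum_u\pi_u^2.$$
Letting $\eta\to0$ gives $\mathbb EQ_{\rm LP}\ge\psi/2-o(1)$.

*Flow.* For each pair in $V_\eta$, send $\min\{A_{uv},p_{uv}\}$ directly. In addition, for distinct $u,w,v\in V_\eta$ with $u<v$, send
$$\frac{b_{uw}\,b_{wv}\,r_{uv}}{2s_w\,\varphi_{uv}}$$
along $u,w,v$. The direct paths have expected weight $m(1-\psi)$. The two-edge paths have expected weight $\frac14\sum_ws_w\sim m\psi/2$. Both estimates hold up to an error $O(\eta^\gamma m)+o(m)$, where the constant in $O(\cdot)$ does not depend on $\eta$.

Since $A=\min\{A,p\}+b$ and $p=\min\{A,p\}+r$, we have $g_{uv}-A_{uv}=b_{uv}(S_{uv}-1)$ and $f_{uv}-p_{uv}=r_{uv}(T_{uv}-1)$, where
$$S_{uv}=\sum_w\Big(\frac{b_{vw}r_{uw}}{2s_v\varphi_{uw}}+\frac{b_{uw}r_{vw}}{2s_u\varphi_{vw}}\Big),\qquad T_{uv}=\sum_w\frac{b_{uw}b_{wv}}{2s_w\varphi_{uv}},$$
and $w$ ranges over $V_\eta\setminus\{u,v\}$. Each sum has $O(\Delta)$ terms with denominators of order $\Delta$. Different terms involve different pairs. Hence both sums have variance $o(1)$. By the definition of $s_u$ and $s_v$, we also have $\mathbb ES_{uv}\le1+o(1)$.

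To bound $\mathbb ET_{uv}$, put $y=d_u/\Delta$, $z=d_v/\Delta$ and $\nu=\mathbb EX=\gamma/(\gamma+1)$. Jensen's inequality gives $s_w\ge(1-o(1))\,d_we^{-\gamma\nu d_w/\Delta}$. Therefore
$$\mathbb ET_{uv}\le\tfrac12\,\mathbb E\exp\big(\gamma[yz-(y+z-\nu)X]\big)+o(1).$$
The expectation on the right is convex in each of $y$ and $z$, so it is largest at a corner of $[0,1]^2$. At $(0,0)$ it is at most $e^{1/2}$. At $(0,1)$ and $(1,0)$ it is at most 1. At $(1,1)$, convexity in $X$ bounds it by
$$\mathbb Ee^{\gamma(1-X)}\le\nu+(1-\nu)e^\gamma=\frac{\gamma+e^\gamma}{\gamma+1}<2.$$
Thus $\mathbb ET_{uv}\le1+o(1)$.

By the Cauchy–Schwarz inequality, each of the $O(m)$ pairs contributes $o(1)$ to each expected excess. Lemma 2(b), with $\eta\to0$, now gives $\mathbb E\delta\ge1-\psi/2-o(1)$. This completes the proof. ∎

Part 2 also holds for a uniformly random *simple* $\beta$-network. When $\Delta^2=o(m)$, McKay's formula [24] says that the pairing is simple with probability $\exp(-\kappa-\kappa^2+O(\Delta^4/m))$, where $\kappa=\sum_vd_v(d_v-1)/4m\le\Delta$. For $\beta>2$ this is at least $\exp(-m^{1-c})$ for some $c>0$. By Lemma 1, a deviation of $1/\ln^2m$ in $\delta$ or $Q_{\rm opt}$ is far less likely. So the conclusion survives conditioning on simplicity.

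## V. Discussion

On the random power-law networks of [1], the LP is exact when $\beta>\beta_0$ and has at least a constant additive gap when $1<\beta<\beta_0$. For $2<\beta<\beta_0$, the ratio $(1-Q_{\rm opt})/(1-Q_{\rm LP})$ is $\Theta(\ln n)$. Since $n/m\to2\zeta(\beta)/\zeta(\beta-1)$, Lemma 4 also shows that the additive gap approaches 1, the largest possible value, as $\beta$ decreases to 2.

These results do not conflict with the experiments in [1]. For $\beta>2$, Theorem 1 forces a gap only when $\ln n$ is large compared with $h(G)/(1-Q_{\rm opt})$, and its error terms decay slowly. Our statements are asymptotic, and we report no experiments.

Dinh and Thai also consider a resolution parameter $\lambda$, which replaces $p_{uv}$ by $\lambda p_{uv}$. In Lemma 2 this multiplies the pair terms and the demands by $\lambda$. The formula for $Q_{\rm LP}$ in part 2 of Theorem 3 is therefore unchanged for every fixed $\lambda>0$. The limit $5/8$ is unchanged for every fixed $\lambda\ge3/4$, because our flow uses only three quarters of each demand.

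Three questions remain open here. We have not decided whether the LP is exact at $\beta=\beta_0$. Theorem 2 leaves out $\beta=2$. For $\beta\le2$, Theorem 3 concerns the multigraph model, and the limits for uniformly random simple networks remain to be determined.
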